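# Almost everywhere convergence of an anchored iterative algorithm for order-preserving nonexpansive mappings in $L^2$, and its failure for $p<2$ or without the anchor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a pointwise ergodic theorem for the iteration $x_n=\alpha_nu+(1-\alpha_n)Tx_{n-1}$. Let $T$ be an order-preserving nonexpansive mapping of $L^2(\mu)$ with a fixed point, and let $\alpha_n\in(0,\frac12]$ satisfy $\alpha_n\to0$ and $1/\alpha_{n+1}\le1/\alpha_n+1$. Then the iterates obey a maximal inequality and converge almost everywhere to the fixed point nearest to $u$. If $T$ is also nonexpansive in the supremum norm, the maximal inequality and almost everywhere convergence extend to $L^p$ for $2<p<\infty$. We give two counterexamples, both gradient mappings that preserve order and are nonexpansive in every $L^r[0,1]$. In the first, the anchor $u$ belongs to $L^p$ for all $p<2$, and the iterates are pointwise unbounded on a set of measure $\frac12$. In the second, the unanchored gradient method, proximal point algorithm and gradient flow converge weakly, but neither in measure nor almost everywhere. The convergence theorem applies to forward-backward splitting for a finite family of T-monotone operators in $L^2$, with constant anchor and step size.

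**MSC:** 47H09; 47H06; 47H07; 47A35

**Keywords:** Halpern iteration; almost everywhere convergence; maximal inequality; accretive operator; nonlinear Dirichlet form

## 1 Introduction

Variational inequalities and inclusions are commonly solved by iterating a nonexpansive mapping built from resolvents and retractions. The plain iteration usually converges only weakly, so an anchor is added. Halpern [1] introduced the scheme

$$x_n=\alpha_nu+(1-\alpha_n)Tx_{n-1},\qquad n\ge1.\tag{1.1}$$

Wittmann [2] proved its strong convergence in Hilbert spaces for a class of parameters that includes $\alpha_n=1/(n+1)$. López *et al.* [3] applied it to forward-backward splitting in uniformly convex and $q$-uniformly smooth Banach spaces. In the same spaces, Song and Ceng [4] considered

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)J_{r_n}\Big(\Big(I-r_n\sum_{i=1}^N\lambda_iA_i\Big)Gx_n+e_n\Big),\tag{1.2}$$

where $f$ is a contraction, $J_r$ is the resolvent of an $m$-accretive operator, and the fixed points of $G$ solve a system of variational inequalities.

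The main spaces covered by these results are the spaces $L^p$, where the iterates are functions. This raises two questions. Do the computed *values* $x_n(\omega)$ converge? And is the anchor still needed for the order-preserving operators that arise from diffusion and obstacle problems?

The first question belongs to ergodic theory. If $T$ is linear, $x_0=u$ and $\alpha_n=1/(n+1)$, then

$$x_n=\frac1{n+1}\sum_{j=0}^nT^ju.\tag{1.3}$$

These averages converge almost everywhere when $T$ is induced by a measure-preserving transformation (Birkhoff [5]), or is a positive contraction of $L^p$, $1<p<\infty$ (Akcoglu [6]). Positivity cannot be omitted, even in $L^2$ (Burkholder [7]).

For nonlinear $T$, Krengel [8] showed that the averages on the right of (1.3) may fail to converge almost everywhere, even if $T$ preserves order and is nonexpansive in $L^1$ and $L^\infty$. Wittmann [9] obtained a nonlinear version of Hopf's theorem, under order and contraction assumptions in $L^1$ and $L^\infty$, for different averages:

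$$\frac{S_n}{n+1},\qquad S_0=u,\quad S_n=u+TS_{n-1}.\tag{1.4}$$

See also Lin and Wittmann [10]. The averages (1.4) agree with Halpern's iterates for $x_0=u$ and $\alpha_n=1/(n+1)$ when $T$ is positively homogeneous. In general they do not, and they need not approach the fixed point nearest to $u$. We know of no earlier pointwise theorem for (1.1) that dispenses with homogeneity.

As to the second question, the failure of strong convergence without an anchor was shown by Genel and Lindenstrauss [11] for averaged mappings, by Baillon [12] for gradient flows, and by Güler [13] for the proximal point algorithm. Those are Hilbert space constructions. They do not address operators that preserve order and are accretive in all $L^p$ at once, such as the gradients of the nonlinear Dirichlet forms of Cipriani and Grillo [14].

In this paper we prove the following.

- For every order-preserving nonexpansive mapping of $L^2$ with a fixed point, (1.1) satisfies a maximal inequality and converges almost everywhere, provided that $\alpha_n\in(0,\frac12]$, $\alpha_n\to0$ and $1/\alpha_{n+1}\le1/\alpha_n+1$ (Theorem 3.5). Under nonexpansiveness in the supremum norm as well, this extends to $2<p<\infty$ (Theorem 3.6).
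- The exponent $2$ is sharp. For $p<2$, almost everywhere convergence fails even for mappings that preserve order and are nonexpansive in every $L^r$ (Theorem 5.2). The linear theory has no such threshold.
- The anchor is necessary within this class. There is a nonlinear Dirichlet form with Lipschitz gradient whose gradient flow, gradient method and proximal point algorithm converge neither in norm nor almost everywhere (Theorem 5.4).

Section 4 applies the first result to (1.2) with constant $f$ and $r_n$.

## 2 Preliminaries

Let $(\Omega,\mu)$ be a $\sigma$-finite measure space, and let $L^p$ be the corresponding real Lebesgue space. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2$, and $P_K$ for the metric projection onto a closed convex set $K\subset L^2$. Inequalities between functions hold almost everywhere (a.e.), and $x_+=\max\{x,0\}$. The fixed point set $\operatorname{Fix}(T)$ of a nonexpansive mapping of $L^2$ is closed and convex.

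**Definition 2.1** A mapping $T$ is *order-preserving* if $x\le y$ implies $Tx\le Ty$. When $\mu$ is finite, a mapping $T:L^1\to L^1$ is *completely nonexpansive* if it is order-preserving, $T0=0$, and $\|Tx-Ty\|_r\le\|x-y\|_r$ for all $x,y\in L^1$ and $1\le r\le\infty$.

**Definition 2.2** A sequence $\{\alpha_n\}_{n\ge1}\subset(0,\frac12]$ is *admissible* if $\alpha_n\to0$ and $1/\alpha_{n+1}\le1/\alpha_n+1$ for all $n$.

Examples are $1/(n+1)$, $2/(n+3)$ and $\frac12n^{-\gamma}$ for $0<\gamma<1$. Monotonicity is not required. We put

$$s_n=\frac{1-\alpha_n}{\alpha_n},$$

so that admissibility means $s_n\ge1$, $s_n\to\infty$ and $s_{n+1}\le s_n+1$.

**Lemma 2.3** ([15]) *Let $T:L^2\to L^2$ be nonexpansive. If $v_j\rightharpoonup v$ and $\|v_j-Tv_j\|\to0$, then $Tv=v$.*

**Lemma 2.4** (Hardy's inequality [16]) *For nonnegative numbers $c_l$,*

$$\sum_{n\ge1}\Big(\frac1n\sum_{l=1}^nc_l\Big)^2\le4\sum_{l\ge1}c_l^2.$$

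**Lemma 2.5** *Let $T:L^2\to L^2$ be nonexpansive and let $\{\alpha_n\}$ be admissible. Suppose that for $n\ge n_0$,*

$$x_n=\alpha_nu+(1-\alpha_n)Tx_{n-1}+e_n,\qquad y_n=\alpha_nu+(1-\alpha_n)Ty_{n-1},$$

*where $\sum n^2\|e_n\|^2<\infty$. Then $\sum\|x_n-y_n\|^2<\infty$, and hence $x_n-y_n\to0$ a.e. If $n_0=1$ and all $e_n$ vanish, then*

$$\sum_{n\ge1}\|x_n-y_n\|^2\le s_1\|x_0-y_0\|^2.$$

*Proof* Since $s_n\le s_1+n-1$, we have $1-\alpha_n\le(s_1+n-1)/(s_1+n)$. By induction,

$$\|x_n-y_n\|\le\frac{s_1+n_0-1}{s_1+n}\|x_{n_0-1}-y_{n_0-1}\|+\frac1{s_1+n}\sum_{j=n_0}^n(s_1+j)\|e_j\|.$$

The first assertion follows from Lemma 2.4. The second follows from $\sum_{n\ge1}(s_1+n)^{-2}\le1/s_1$. □

## 3 Main results

In the next four lemmas, $T:L^2\to L^2$ is order-preserving and nonexpansive, $T0=0$, and $u\in L^2$ is fixed. In particular, $Tx\ge0$ whenever $x\ge0$. Set

$$\Phi_s(y)=\frac{u+sTy}{1+s},\qquad s\ge0.$$

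Then (1.1) reads $x_n=\Phi_{s_n}(x_{n-1})$.

We construct a family of functions that decreases in $s$ and lies above the iterates for all admissible parameters. It solves an obstacle problem of the kind used for the Snell envelope in optimal stopping. Fix positive integers $L$, $k$, $N$ with $m:=Lk\le N$, and consider

$$w_i=\max\{w_{i+1},\Phi_{i/k}(w_{i-k})\},\qquad m\le i\le N,\tag{3.1}$$

with the conventions $w_{N+1}=0$ and $w_i=w_m$ for $i<m$.

**Lemma 3.1** *System (3.1) has a solution in $(L^2)^{N-m+1}$. Every solution satisfies $w_m\ge w_{m+1}\ge\dots\ge w_N\ge0$.*

*Proof* The right-hand side of (3.1) defines a continuous order-preserving mapping $\mathcal S$ of $(L^2)^{N-m+1}$, and $\mathcal S0\ge0$. Let $\theta=N/(N+k)$. The contraction principle gives $h\ge0$ with $h=|u|+\theta Th$. Since $\Phi_{i/k}(h)\le h$ for $i\le N$, we have $\mathcal S(h,\dots,h)\le(h,\dots,h)$.

Thus $\mathcal S^j0$ increases with $j$ and is dominated by $(h,\dots,h)$. It converges in norm, and its limit solves (3.1). The last assertion is immediate from (3.1). □

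**Lemma 3.2** *For every solution of (3.1), the function $w=w_m$ satisfies*

$$\|w\|^2\le2\langle u,w\rangle+\frac8L\|u\|^2.\tag{3.2}$$

*In particular, $\|w\|\le4\|u\|$.*

*Proof* Put $d_i=w_i-w_{i+1}\ge0$ and $\delta_i=\|d_i\|$, so that $\delta_i=0$ for $i<m$. By (3.1), for $m\le i\le N$,

$$(k+i)w_i\ge ku+iTw_{i-k},\quad\text{with equality on }\{d_i>0\}.\tag{3.3}$$

Let $m\le i<N$. On $\{d_i>0\}$, multiply the equality at index $i$ by $i+1$, and subtract $i$ times the inequality at index $i+1$. This gives

$$kw_i+i(i+k+1)d_i\le ku+i(i+1)(Tw_{i-k}-Tw_{i+1-k})\quad\text{on }\{d_i>0\}.$$

Multiply by $d_i$ and integrate. Writing $b_i=i(i+1)$ and using the nonexpansiveness of $T$, we obtain

$$k\langle w_i,d_i\rangle+i(i+k+1)\delta_i^2\le k\langle u,d_i\rangle+b_i\delta_{i-k}\delta_i.\tag{3.4}$$

We first sum these inequalities. Note that

$$2\langle w_i,d_i\rangle=\|w_i\|^2-\|w_{i+1}\|^2+\delta_i^2,\qquad b_{i+k}=b_i+2ik+k+k^2.$$

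Since $2\delta_{i-k}\delta_i\le\delta_{i-k}^2+\delta_i^2$, inequality (3.4) yields

$$k\big(\|w_i\|^2-\|w_{i+1}\|^2\big)+\big(b_{i+k}\delta_i^2-b_i\delta_{i-k}^2\big)\le2k\langle u,d_i\rangle+k^2\delta_i^2.$$

Both brackets telescope over $m\le i<N$. Hence

$$k\big(\|w\|^2-\|w_N\|^2\big)+\sum_{i=N-k}^{N-1}b_{i+k}\delta_i^2\le2k\langle u,w-w_N\rangle+k^2\sum_{i=m}^{N-1}\delta_i^2.\tag{3.5}$$

Next we treat the last index, where $d_N=w_N$. Multiply (3.3) by $w_N$, integrate, and use

$$\|Tw_{N-k}\|\le\|w_{N-k}\|\le\|w_N\|+\sum_{i=N-k}^{N-1}\delta_i.$$

We find that

$$k\|w_N\|^2\le k\langle u,w_N\rangle+\sum_{i=N-k}^{N-1}N\delta_i\|w_N\|.$$

For each of these $k$ indices, $2N\delta_i\|w_N\|\le\|w_N\|^2+b_{i+k}\delta_i^2$, because $b_{i+k}\ge N^2$. Therefore

$$k\|w_N\|^2-\sum_{i=N-k}^{N-1}b_{i+k}\delta_i^2\le2k\langle u,w_N\rangle.\tag{3.6}$$

Adding (3.5) and (3.6) gives

$$\|w\|^2\le2\langle u,w\rangle+k\sum_{i=m}^{N-1}\delta_i^2.\tag{3.7}$$

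It remains to bound the last sum. The first term of (3.4) is nonnegative, so

$$(i+k+1)\delta_i\le(i+1)\delta_{i-k}+\frac ki\|u\|,\qquad m\le i<N.$$

Iterate this inequality in steps of $k$. For $nk\le i<(n+1)k$, $n\ge L$ and $i<N$, it gives

$$\delta_i\le\frac{\|u\|}{kn}\sum_{l=L}^n\frac1l.$$

There are at most $k$ such indices for each $n$. By Lemma 2.4,

$$k\sum_{i=m}^{N-1}\delta_i^2\le\|u\|^2\sum_{n\ge L}\Big(\frac1n\sum_{l=L}^n\frac1l\Big)^2\le4\|u\|^2\sum_{l\ge L}\frac1{l^2}\le\frac8L\|u\|^2.$$

This proves (3.2). Finally, $\|w\|^2\le2\|u\|\|w\|+8\|u\|^2$ implies $\|w\|\le4\|u\|$. □

Let $\kappa(L)$ be the supremum of $\|w_m\|$ over all $k$, $N$ and all solutions of (3.1). By Lemma 3.2, $\kappa(L)\le4\|u\|$.

**Lemma 3.3** *If $\langle u,v\rangle\le0$ for all $v\in\operatorname{Fix}(T)$, then $\kappa(L)\to0$ as $L\to\infty$.*

*Proof* Let $w=w_m$. Since $w_{m-k}=w$, we have $w\ge\Phi_L(w)$. On the other hand, $w$ is the maximum of $0$ and the functions $\Phi_{i/k}(w_{i-k})$, and $0\le Tw_{i-k}\le Tw$. Consequently,

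$$-\frac{|u|+Tw}{1+L}\le w-Tw\le\frac{|u|}{1+L},$$

and so $\|w-Tw\|\le5\|u\|/L$.

Take any sequence $w^{(j)}$ of such functions, with parameters $L_j\to\infty$. It is bounded, and its weak cluster points are fixed points by Lemma 2.3. Thus $\limsup_j\langle u,w^{(j)}\rangle\le0$, and (3.2) gives $\|w^{(j)}\|\to0$. □

**Lemma 3.4** *Let $L$ be a positive integer. Suppose that $s_n\ge L$ and $s_{n+1}\le s_n+1$ for $n\ge n_0$. Define $y_{n_0-1}=0$ and $y_n=\Phi_{s_n}(y_{n-1})$ for $n\ge n_0$. Then*

$$\Big\|\sup_{n\ge n_0}(y_n)_+\Big\|\le\kappa(L).$$

*Proof* By monotone convergence, it suffices to treat a finite range $n_0\le n\le n_1$. Put $i_n=\lfloor ks_n\rfloor$. Then $i_n\ge Lk$ and $i_{n+1}\le i_n+k$. Let $y_n^k$ be the iterates obtained on replacing $s_n$ by $i_n/k$. Take a solution of (3.1) with $N=\max_{n_0\le n\le n_1}i_n$.

We claim that $y_n^k\le w_{i_n}$. For $n=n_0$ we have $y^k_{n-1}=0\le w_{i_n-k}$. For $n>n_0$, the induction hypothesis gives $y_{n-1}^k\le w_{i_{n-1}}\le w_{i_n-k}$. In both cases,

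$$y_n^k\le\Phi_{i_n/k}(w_{i_n-k})\le w_{i_n}.$$

Thus $\|\max_{n_0\le n\le n_1}(y_n^k)_+\|\le\|w_m\|\le\kappa(L)$. As $k\to\infty$, each $y_n^k$ tends to $y_n$ in norm, and the result follows. □

**Theorem 3.5** *Let $T:L^2\to L^2$ be order-preserving and nonexpansive, with $\operatorname{Fix}(T)\ne\emptyset$. Let $\{\alpha_n\}$ be admissible, let $u,x_0\in L^2$, and define $\{x_n\}$ by (1.1). Then, for every $z\in\operatorname{Fix}(T)$,*

$$\Big\|\sup_{n\ge1}|x_n-z|\Big\|^2\le\Big(32+\frac1{\alpha_1}\Big)\big(\|u-z\|^2+\|x_0-z\|^2\big).\tag{3.8}$$

*Moreover, $x_n\to P_{\operatorname{Fix}(T)}u$ almost everywhere and in norm.*

*Proof* Replacing $T$ by $T(\cdot+z)-z$, we may assume that $z=0$. Let $\{y_n\}$ be generated by (1.1) from $y_0=0$. Lemma 3.4 with $L=1$ gives $\|\sup_n(y_n)_+\|\le4\|u\|$.

The mapping $x\mapsto-T(-x)$ is also order-preserving and nonexpansive. Applying the same estimate to it, with anchor $-u$, we obtain $\|\sup_n|y_n|\|^2\le32\|u\|^2$. By Lemma 2.5, $\|\sup_{n\ge1}|x_n-y_n|\|^2\le s_1\|x_0\|^2$. The triangle and Cauchy-Schwarz inequalities now give (3.8).

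For the convergence, choose $z=P_{\operatorname{Fix}(T)}u$ and translate it to $0$. Then $\langle u,v\rangle\le0$ for every $v\in\operatorname{Fix}(T)$. Given $L$, choose $n_0$ such that $s_n\ge L$ for $n\ge n_0$, and let $\{y_n\}$ now be the sequence of Lemma 3.4. By Lemma 2.5, $x_n-y_n\to0$ a.e. Hence

$$\Big\|\Big(\limsup_{n\to\infty}x_n\Big)_+\Big\|\le\Big\|\sup_{n\ge n_0}(y_n)_+\Big\|\le\kappa(L).$$

Letting $L\to\infty$ and using Lemma 3.3, we get $\limsup_nx_n\le0$ a.e. The reflected mapping gives $\liminf_nx_n\ge0$ a.e. Convergence in norm follows from (3.8) and dominated convergence. □

Suppose now that $T$ also satisfies

$$\|Tx-Ty\|_\infty\le\|x-y\|_\infty,\qquad x,y\in L^2.\tag{3.9}$$

Then $T$ extends uniquely, with (3.9) preserved, to the space of uniform limits of $L^2$ functions. This space contains $L^p$ for $2<p<\infty$. Indeed, if $v\in L^p$ and $\sigma>0$, then

$$R_\sigma v:=\operatorname{sign}(v)(|v|-\sigma)_+\in L^2,\qquad\|v-R_\sigma v\|_\infty\le\sigma.$$

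We denote the extension by $T$ again.

**Theorem 3.6** *Let $T$ and $\{\alpha_n\}$ be as in Theorem 3.5, and assume (3.9). Let $2<p<\infty$, let $z\in L^2$ be a fixed point, and suppose that $u-z,\,x_0-z\in L^p$. Then the iterates (1.1) satisfy*

$$\Big\|\sup_{n\ge1}|x_n-z|\Big\|_p^p\le\Big(32+\frac1{\alpha_1}\Big)\big(\|u-z\|_p^p+\|x_0-z\|_p^p\big).\tag{3.10}$$

*They converge almost everywhere to a fixed point $x$ of $T$, and $\|x_n-x\|_p\to0$.*

*Proof* Assume again that $z=0$. Let $x_n^\sigma$ be the iterates with anchor $R_\sigma u$ and initial point $R_\sigma x_0$. By (3.9), $|x_n-x_n^\sigma|\le\sigma$ for all $n$. Put $x^*=\sup_{n\ge1}|x_n|$. Then (3.8) gives

$$\int(x^*-\sigma)_+^2\,d\mu\le\Big(32+\frac1{\alpha_1}\Big)\int\big[(|u|-\sigma)_+^2+(|x_0|-\sigma)_+^2\big]\,d\mu.$$

Integrate against $\sigma^{p-3}\,d\sigma$ and use

$$\int_0^\infty(t-\sigma)_+^2\sigma^{p-3}\,d\sigma=\frac{2t^p}{p(p-1)(p-2)},\qquad t\ge0.$$

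This proves (3.10).

By Theorem 3.5, $x_n^\sigma$ converges a.e. to a fixed point $z^\sigma$. Therefore $\limsup x_n-\liminf x_n\le2\sigma$ a.e. for every $\sigma>0$, and $x_n$ converges a.e. Its limit is the uniform limit of the $z^\sigma$, and so is a fixed point. Dominated convergence completes the proof. □

**Remark 3.7** Theorem 3.5 compares with earlier results as follows.

- It extends the case $p=2$ of Akcoglu's theorem [6] from linear to nonlinear mappings. The proof uses no dilation.
- In contrast with [9, 10], it concerns the iteration (1.1) without homogeneity and assumes nothing in $L^1$ or $L^\infty$.
- For order-preserving mappings of $L^2$ and admissible parameters, it strengthens the norm convergence in [2] to dominated almost everywhere convergence.

**Remark 3.8** Order preservation cannot be dropped, by [7]. Some bound on the increments of $1/\alpha_n$ is needed too. Take $\alpha_n=\gamma/(n+\gamma)$ with $0<\gamma<\frac12$, and let $T$ be induced by a Bernoulli shift. Let $x_0=u\ge0$ depend on one coordinate, with $u\in L^2\setminus L^{1/\gamma}$. Then $x_n\ge cn^{-\gamma}T^nu$ for some $c>0$, so $\limsup x_n=\infty$ a.e. by the Borel-Cantelli lemma.

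We do not determine the largest permissible increment, which therefore lies between $1$ and $2$. Nor do we decide whether Theorem 3.6 holds for order-preserving mappings that are nonexpansive only in $L^p$.

## 4 Applications

An operator $M\subset L^2\times L^2$ is *T-monotone* if

$$\langle a-b,(x-y)_+\rangle\ge0\qquad\text{for all }a\in Mx,\ b\in My.$$

This class contains the completely accretive operators in $L^2$ of Bénilan and Crandall [17], such as the usual realizations of the negative $p$-Laplacian and of obstacle problems. A mapping $A$ is *$\eta$-inverse-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\eta\|Ax-Ay\|^2$ for all $x,y$.

**Lemma 4.1** *The following mappings are order-preserving and nonexpansive:*

(i) *$J_r=(I+rM)^{-1}$, where $M$ is maximal monotone and T-monotone, and $r>0$;*

(ii) *$P_C$, where $C\ne\emptyset$ is closed, convex, and stable under pointwise maxima and minima;*

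(iii) *$I-rA$, where $A:L^2\to L^2$ is T-monotone and $\eta$-inverse-strongly monotone, and $0<r\le\eta$.*

*Proof* Nonexpansiveness is standard in all three cases.

(i) If $f\le g$, $x=J_rf$ and $y=J_rg$, then $\|(x-y)_+\|^2\le\langle f-g,(x-y)_+\rangle\le0$.

(ii) Let $a$ and $b$ be normal to $C$ at $x$ and $y$. Testing with $\min\{x,y\}$ and $\max\{x,y\}$ gives $\langle a,(x-y)_+\rangle\ge0\ge\langle b,(x-y)_+\rangle$. So the normal cone operator is T-monotone, and (i) applies.

(iii) We first show that $x\ge y$ implies $Ax\le Ay$ on $\{x=y\}$. Let $b\in L^2$ be nonnegative and supported in this set. Then $(y+\varepsilon b-x)_+=\varepsilon b$, so $\langle A(y+\varepsilon b)-Ax,b\rangle\ge0$. Now let $\varepsilon\downarrow0$.

The mapping $F=I-rA$ is monotone, because $rA$ is nonexpansive. For $x\ge y$, put $E=\{Fx<Fy\}$ and $v=y+(x-y)1_E$. Since $x\ge v$, with equality on $E$, the first step gives $Fv\le Fx<Fy$ on $E$. But $\langle Fv-Fy,(x-y)1_E\rangle\ge0$, which forces $v=y$. Hence $Fy<Fy$ on $E$, and $E$ is null. □

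**Theorem 4.2** *Let $M$ and $C$ be as in Lemma 4.1. Let $A,B,A_1,\dots,A_N:L^2\to L^2$ be T-monotone and $\eta$-inverse-strongly monotone. Let $r,\rho_1,\rho_2\in(0,\eta]$, $a\in[0,1]$, and $\lambda_i>0$ with $\sum_i\lambda_i=1$. Define*

$$G=P_C(I-\rho_1A)\big(aI+(1-a)P_C(I-\rho_2B)\big),$$

*and assume that*

$$\mathcal F:=\operatorname{Fix}(G)\cap\Big(\sum_{i=1}^N\lambda_iA_i+M\Big)^{-1}(0)\ne\emptyset.$$

*Let $\{\alpha_n\}$ be admissible and let $\sum n^2\|e_n\|^2<\infty$. Then, for all $u,x_0\in L^2$, the sequence*

$$x_n=\alpha_nu+(1-\alpha_n)J_r\Big(\Big(I-r\sum_{i=1}^N\lambda_iA_i\Big)Gx_{n-1}+e_n\Big)$$

*converges almost everywhere and in norm to $x=P_{\mathcal F}u$. With $y=P_C(I-\rho_2B)x$, the pair $(x,y)\in C\times C$ solves the system*

$$\begin{cases}\langle x-(I-\rho_1A)(ax+(1-a)y),v-x\rangle\ge0,&\forall v\in C,\\ \langle y-(I-\rho_2B)x,v-y\rangle\ge0,&\forall v\in C.\end{cases}$$

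*Proof* Put $S=J_r(I-r\sum_i\lambda_iA_i)$ and $T=SG$. By Lemma 4.1, $S$, $G$ and $T$ are order-preserving and nonexpansive. Also, $\mathcal F=\operatorname{Fix}(G)\cap\operatorname{Fix}(S)$.

As in [4, Lemma 3.3], we have $\operatorname{Fix}(T)=\mathcal F$. Indeed, if $v=SGv$ and $z\in\mathcal F$, then

$$\|v-z\|=\|SGv-z\|\le\|Gv-z\|\le\|v-z\|.$$

Since $S$ is averaged, equality forces $SGv=Gv$, and hence $v\in\mathcal F$.

Each step of the algorithm is a step of (1.1) with an error of norm at most $\|e_n\|$. Lemma 2.5 and Theorem 3.5 give the convergence. The system is the variational characterization of the two projections in the identity $x=Gx$. □

The implicit scheme, which is used as an auxiliary path in [4], also converges pointwise.

**Theorem 4.3** *Let $u\in L^2$.*

(i) *Let $T$ be as in Theorem 3.5, and let $v_t$ solve $v_t=tu+(1-t)Tv_t$. Then $v_{t_j}\to P_{\operatorname{Fix}(T)}u$ a.e. for every sequence $\{t_j\}\subset(0,1)$ tending to $0$.*

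(ii) *Let $M$ be maximal monotone and T-monotone, with $M^{-1}(0)\neq\emptyset$. Then $J_{r_j}u\to P_{M^{-1}(0)}u$ a.e. whenever $r_j\to\infty$.*

*Proof* (i) We may assume that $t_j\le\frac12$. Construct $\{\alpha_n\}$ in stages. At stage $j$, move $1/\alpha_n$ monotonically from its current value to $1/t_j$, in steps of size at most $1$. Then keep $\alpha_n=t_j$ until an index $n_j$ with $\|x_{n_j}-v_{t_j}\|\le2^{-j}$ is reached. This happens because the iteration with a constant parameter is a strict contraction.

The resulting sequence is admissible, and $x_{n_j}-v_{t_j}\to0$ a.e. Apply Theorem 3.5.

(ii) Take $T=J_1$ and $t=1/r$, where $r>1$. Then $v_t=tu+(1-t)J_ru$, so (i) applies. □

## 5 Examples

Both examples take place on a probability space and are built from one kind of constraint.

Let $B$ and $S$ be disjoint sets of positive measure. Let $\tau:B\to S$ be a bimeasurable bijection that multiplies measure by a constant, and let $h\ge0$. We call

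$$K=\{x\in L^2:x\le x\circ\tau+h\text{ on }B\}$$

the *valve from $B$ to $S$ with threshold $h$*. Put

$$t=\frac{\mu(B)}{\mu(B)+\mu(S)},\qquad g=(x-x\circ\tau-h)_+\quad\text{on }B.$$

Minimizing the distance on each pair $\{\omega,\tau\omega\}$ gives

$$P_Kx=x-(1-t)g,\qquad(P_Kx)\circ\tau=x\circ\tau+tg\qquad\text{on }B,\tag{5.1}$$

and $P_Kx=x$ outside $B\cup S$. This formula defines $P_K$ on $L^1$.

**Lemma 5.1** *Let each $K_m$, $m\ge1$, be a valve or the subspace of functions measurable with respect to a sub-$\sigma$-algebra. Write $P_m=P_{K_m}$. Let $\varepsilon_1=\frac12$ and $0<\varepsilon_{m+1}\le\varepsilon_m/2$, and define*

$$W=\frac12\sum_{l\ge1}\varepsilon_l\operatorname{dist}(\cdot,K_l)^2,\qquad A=\sum_{l\ge1}\varepsilon_l(I-P_l),\qquad A^{(m)}=\sum_{l\le m}\varepsilon_l(I-P_l).$$

*Then $W$ is convex on $L^2$, with $1$-Lipschitz gradient $A$. The mappings $I-A$ and $I-A^{(m)}$ are completely nonexpansive, and the zeros of $A^{(m)}$ in $L^2$ form the set $\bigcap_{l\le m}K_l$. Moreover,*

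$$\|Ax-A^{(m)}x\|_r\le4\varepsilon_{m+1}\|x\|_r,\qquad1\le r\le\infty.\tag{5.2}$$

*Proof* On each pair $\{\omega,\tau\omega\}$, the mapping (5.1) is continuous and piecewise affine. Its linear parts are the identity and the average with weights $(t,1-t)$. Both are positive contractions in every $\ell^r$ norm with these weights. Thus projections onto valves are completely nonexpansive, as are conditional expectations.

The mappings $I-A$ and $I-A^{(m)}$ are convex combinations of $I$ and the $P_l$, so they are completely nonexpansive too. The gradient of $\frac12\operatorname{dist}(\cdot,K_l)^2$ is the nonexpansive mapping $I-P_l$. The zeros of $A^{(m)}$ are the minimizers of the $m$th partial sum of $W$, whose minimum is $0$ because $0\in K_l$ for all $l$. Finally, (5.2) follows from $\|x-P_lx\|_r\le2\|x\|_r$ and $\sum_{l>m}\varepsilon_l\le2\varepsilon_{m+1}$. □

The semigroup generated by $-A$ preserves order and is nonexpansive in the supremum norm. Thus $W$ is a nonlinear Dirichlet form in the sense of [14]. We shall choose the weights to decrease so fast that the constraints take effect one after another, a device that goes back to Baillon [12].

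**Theorem 5.2** *For every admissible $\{\alpha_n\}$ there exist a convex function $W$ on $L^2[0,1]$ with $1$-Lipschitz gradient and a nonnegative $u\in\bigcap_{p<2}L^p[0,1]$ with the following properties. The mapping $T=I-\nabla W$ extends to a completely nonexpansive mapping, and the iterates (1.1) with $x_0=u$ satisfy*

$$\limsup_{n\to\infty}x_n(\omega)=+\infty\qquad\text{for a.e. }\omega\in[0,\tfrac12].$$

*Proof* For $k\ge1$, put $N_k=2^k$ and $H_k=kN_k$. Choose disjoint intervals $B_k\subset(\frac12,1]$ with

$$\mu(B_k)=\frac1{2N_k(N_k-1)}.$$

Their total length is less than $\frac12$. Set $u_k=H_k1_{B_k}$ and $u=\sum_ku_k$. Then $u\in L^p$ for every $p<2$.

Divide $[0,\frac12)$ into $N_k$ equal intervals $S_{k,1},\dots,S_{k,N_k}$. For $0\le i\le N_k$, put

$$g_{k,i}=H_k(1-1/N_k)^{N_k-i},\qquad h_{k,i}=H_k-g_{k,i}\ge0.$$

For $1\le i\le N_k$, let $K_{k,i}$ be the valve from $B_k$ to $S_{k,i}$ with threshold $h_{k,i}$ and affine $\tau$. Enumerate these valves lexicographically as $K_1,K_2,\dots$, and let $m$ correspond to $(k,i)$.

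Here $t=1/N_k$. By (5.1), the function $v_m=P_mu_k$ equals $h_{k,i-1}$ on $B_k$, vanishes outside $B_k\cup S_{k,i}$, and satisfies

$$v_m=g_{k,i}/N_k\ge k/3\qquad\text{on }S_{k,i}.\tag{5.3}$$

It belongs to every earlier valve. For $K_{k,j}$ with $j<i$, this holds because $h_{k,i-1}\le h_{k,j}$. For $K_{l,j}$ with $l<k$, it holds because $v_m\ge0$ and $v_m=0$ on $B_l$. Therefore $v_m$ is also the projection of $u_k$ onto $\bigcap_{l\le m}K_l$.

We choose the weights of Lemma 5.1 recursively. Suppose that $\varepsilon_1,\dots,\varepsilon_m$ are given. Let $y_n^m$ be the iterates (1.1) for $I-A^{(m)}$, with anchor $u_k$ and initial point $0$. They satisfy $\|y_n^m\|\le\|u_k\|$, and they converge in norm to $v_m$ by Theorem 3.5. With $n_0=0$, choose first $n_m>n_{m-1}$ and then $\varepsilon_{m+1}\le\varepsilon_m/2$ so that

$$\|y^m_{n_m}-v_m\|\le2^{-m},\qquad4\varepsilon_{m+1}n_m\|u_k\|\le2^{-m}.$$

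Put $T=I-A$, and let $x_n^m$ be the iterates for $T$ with anchor $u_k$ and initial point $0$. By nonexpansiveness and (5.2), $\|x^m_{n_m}-y^m_{n_m}\|\le2^{-m}$. It follows that $x^m_{n_m}-v_m\to0$ a.e.

Since $u\ge u_k\ge0$ and $T$ preserves order, $x_{n_m}\ge x^m_{n_m}$. For every $k$, each point of $[0,\frac12)$ belongs to some $S_{k,i}$. The conclusion follows from (5.3). □

The iterates in Theorem 5.2 do converge in the norm of $L^p$ for every $1\le p<2$. Indeed, they depend nonexpansively on $u\in L^p$, uniformly in $n$, and they converge for $u$ in the dense subspace $L^2$.

The second example uses the counterflow principle, by which two bodies can almost exchange their temperatures through successive contacts of small parts. Komisarski [18] used this principle to construct divergent compositions of conditional expectations. To obtain a single fixed operator, we need a version in which each constraint, once imposed, holds forever.

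**Lemma 5.3** *On $[0,1]$ there exist independent symmetric signs $\xi_k$, sets $K_m$ as in Lemma 5.1, and functions $y_m$ with $|y_m|\le1$, such that $y_0=\xi_1$ and*

$$y_m=P_my_{m-1}\in\bigcap_{l\le m}K_l,\qquad m\ge1.\tag{5.4}$$

*A subsequence of $\{y_m\}$ has the form $\{\beta_k\xi_k\}$, where $\beta_k\ge\frac12$.*

*Proof* Let $Z_l$ be binomial with parameters $l$ and $\frac12$. For $i,j\ge0$ with $i+j\ge1$, put $a_{ij}=\mathbb P(Z_{i+j-1}\ge j)$. Then $a_{i0}=1$, $a_{0j}=0$, and, for $i,j\ge1$,

$$a_{ij}=\tfrac12(a_{i,j-1}+a_{i-1,j}),\qquad a_{i,j-1}\ge a_{i-1,j}.\tag{5.5}$$

By Chebyshev's inequality, $a_{in}\le\min\{1,2n/(n-i+1)^2\}$ for $1\le i\le n$. Thus

$$\gamma_n:=\frac1n\sum_{i=1}^na_{in}\to0.$$

Choose integers $n_k$ with $\prod_k(1-\gamma_{n_k})\ge\frac12$. Set $\beta_1=1$ and $\beta_{k+1}=(1-\gamma_{n_k})\beta_k$.

We work on $\prod_{k\ge1}(\{-1,1\}\times\{1,\dots,n_k\})$ with the uniform product measure, which is isomorphic to $[0,1]$ modulo null sets. Denote the coordinates by $(\xi_k,c_k)$, and let $\mathcal G_k$ be generated by the coordinates of index at least $k$.

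The sets $K_m$ are listed in rounds. In round $k$, for $1\le i,j\le n_k$, put

$$B_i=\{\xi_k=1,\ \xi_{k+1}=-1,\ c_k=i\},\qquad S_j=\{\xi_k=-1,\ \xi_{k+1}=1,\ c_k=j\}.$$

List the valves from $B_i$ to $S_j$ with threshold $0$, in lexicographic order of $(i,j)$. The bijection $\tau$ changes only $\xi_k$, $\xi_{k+1}$ and $c_k$. End the round with the subspace of $\mathcal G_{k+1}$-measurable functions. Define $y_m=P_my_{m-1}$.

Suppose that round $k$ starts from $\beta_k\xi_k$. By (5.5) and induction, the valve $(i,j)$ replaces the values on $B_i$ and $S_j$ by their common average $\beta_k(2a_{ij}-1)$. All these steps preserve the integral, which is $0$. After the last valve, the mean on $\{\xi_{k+1}=-1\}$ is

$$\tfrac12(-\beta_k)+\tfrac12\beta_k(2\gamma_{n_k}-1)=-\beta_{k+1}.$$

The function depends only on $\xi_k$, $\xi_{k+1}$ and $c_k$, so the final conditional expectation produces $\beta_{k+1}\xi_{k+1}$.

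It remains to check the earlier constraints. Consider first a function obtained at a valve step of round $k$.

- Its values on the $B_i$ have only decreased during the round, and its values on the $S_j$ have only increased. So the valves already used in this round remain satisfied.
- It is $\mathcal G_k$-measurable. So it belongs to all earlier subspaces, and satisfies the valves of rounds $l\le k-2$ with equality.
- It equals $\beta_k$ where $\xi_k=\xi_{k+1}=1$, equals $-\beta_k$ where $\xi_k=\xi_{k+1}=-1$, and lies between these values elsewhere. Hence it is nondecreasing in $\xi_k$, and satisfies the valves of round $k-1$.

Finally, $\beta_{k+1}\xi_{k+1}$ satisfies the valves of round $k$, satisfies all earlier valves with equality, and belongs to all subspaces listed so far. This proves (5.4). □

**Theorem 5.4** *There exist a convex function $W$ on $L^2[0,1]$ with $1$-Lipschitz gradient $A$, such that $I-A$ extends to a completely nonexpansive mapping, and a function $x_0$ with $|x_0|=1$, having the following property. Let $\{r_n\}\subset(0,1]$ be any sequence with $\sum r_n=\infty$. Each of the processes*

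$$x'(t)=-Ax(t),\qquad x_{n+1}=x_n-r_nAx_n,\qquad x_{n+1}=(I+r_nA)^{-1}x_n,$$

*started from $x_0$, converges weakly in every $L^p$, $1\le p<\infty$. Along a suitable sequence of times, each diverges almost everywhere and is not Cauchy in measure. In particular, none converges in any $L^p$ norm.*

*Proof* Take the sets of Lemma 5.3, and let $x_0=y_0$, $t_0=0$ and $\varepsilon_1=\frac12$. Given $\varepsilon_m$, choose first $t_m>t_{m-1}+1$ and then $\varepsilon_{m+1}\le\varepsilon_m/2$ so that

$$2e^{-\varepsilon_m(t_m-t_{m-1}-1)/2}\le2^{-m-3},\qquad4\varepsilon_{m+1}(t_m+1)\le2^{-m-3}.\tag{5.6}$$

Define $W$ and $A$ as in Lemma 5.1.

Since $I-A$ is nonexpansive in $L^\infty$, all three processes are nonexpansive in $L^\infty$ with respect to the initial point. They fix $0$, and hence remain in the unit ball of $L^\infty$. They converge weakly in $L^2$: the flow by [19], the proximal algorithm by [13], and the gradient method by [20], applied to the nonexpansive mapping $I-2A$ with relaxation parameters $r_n/2$. Boundedness in $L^\infty$ gives weak convergence in every $L^p$ with $p<\infty$.

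For the discrete processes, attach to $x_n$ the time $\sum_{j<n}r_j$. Let $\tau_m\in[t_m,t_m+1]$ be the first such time that is at least $t_m$. For the flow, put $\tau_m=t_m$. In each case write $x(\tau_m)$ for the state at that time.

By (5.4), every point $y$ of the segment $[y_{m-1},y_m]$ belongs to $K_l$ for $l<m$ and satisfies $P_my=y_m$. Therefore

$$A^{(m)}y=\varepsilon_m(y-y_m)\qquad\text{on this segment}.$$

Run the same process with $A^{(m)}$ in place of $A$, starting from $y_{m-1}$ at time $\tau_{m-1}$. It stays on the segment. At time $\tau_m$, its $L^\infty$ distance from $y_m$ is at most $2e^{-\varepsilon_m(\tau_m-\tau_{m-1})/2}$.

By (5.2), this auxiliary trajectory satisfies the equation or recursion for $A$ with an $L^\infty$ error of at most $4\varepsilon_{m+1}$ per unit time. Nonexpansiveness and (5.6) give

$$\|x(\tau_m)-y_m\|_\infty\le\|x(\tau_{m-1})-y_{m-1}\|_\infty+2^{-m-2}.$$

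Thus $\|x(\tau_m)-y_m\|_\infty\le\frac14$ for all $m$.

At the index $m$ for which $y_m=\beta_k\xi_k$, we conclude that $\xi_kx(\tau_m)\ge\frac14$ a.e. Almost everywhere, the sequence $\{\xi_k\}$ takes both signs infinitely often, so these states diverge a.e. Any two of them differ by at least $\frac12$ on a set of measure $\frac12$, so they are not Cauchy in measure. □

**Remark 5.5** For the mapping $T=I-A$ and the initial point of Theorem 5.4, the anchored iteration (1.1) with $u=x_0$ and any admissible parameters converges almost everywhere and in every $L^p$, $p<\infty$. This follows from Theorem 3.5 and the bound $|x_n|\le1$. The function $W$ cannot be chosen even, since Bruck [19] proved strong convergence of gradient flows of even convex functions.
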